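# Magnitude Is Enough: Communication-Optimal Convex Federated Learning Through Magnitude-Aware Abstention Under Arbitrary Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnitude-aware sparsification lets a stateless worker stay silent when its gradient is small. It was proposed as a way to train with signs on arbitrarily distributed data, but its guarantees depend on the size of the local gradients, which heterogeneity can make arbitrarily large. In this paper, we determine, up to logarithmic factors, how much uplink communication arbitrary heterogeneity requires when the losses are convex and nonnegative and the workers are numerous. We give a sign-based method with stateless workers that finds a $(1+\epsilon)$-approximate minimizer in dimension $d$ from

$$O\big(d\,\epsilon^{-2}\log(2d/\epsilon)+d\log\chi\big)$$

messages, where $\chi$ bounds the ratio of the largest loss to the optimal value. No Lipschitz, smoothness, variance or similarity condition is imposed. The method contacts workers $\tilde O(\chi d/\epsilon^2)$ times and receives $\tilde O(d^2/\epsilon^2)$ bits, silences included. We prove matching lower bounds for all three costs, valid even for stateful workers with unlimited computation. In particular, letting the workers decide when to speak saves a factor $\tilde\Theta(\chi)$ in messages over every scheme in which the server decides.

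## 1. Introduction

In federated learning (FL), the uplink is scarce, the local datasets can be very different, and a worker may be seen only once. SignSGD (Bernstein et al., 2018) addresses the first difficulty but can fail because of the second (Chen et al., 2020). The usual repair, error feedback (Karimireddy et al., 2019), conflicts with the third.

Jin et al. (2023) proposed a stateless alternative. Their compressor, *sparsign*, transmits a sign with probability proportional to the magnitude of the gradient entry and transmits zero otherwise. They point out that a zero can represent either sparsification or a worker that was not sampled, and they aim to allow any distribution of the data. Their guarantees, however, require the transmission probabilities to be at most one. This amounts to a bound on the local gradients, and the resulting communication bound grows with it.

Two questions remain. What is the least communication that suffices when nothing is assumed about the local gradients? And is a zero chosen by a worker worth more than a zero chosen by the server?

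We answer both for convex, nonnegative losses. The main idea is to turn disagreement between workers into progress. Suppose a worker with loss $f\ge 0$ has subgradient $g$ at $x$. Then $\langle g,y-x\rangle_+\le f(y)$, so the total objection to a near-optimal point $y$ is small, however large the gradients are. On the other hand, if $x$ is the mean of a log-concave distribution, the average objection to a random point of that distribution is proportional to a certain norm of $g$. We let the workers speak with probability proportional to this norm. Each message then discounts a fixed fraction of the server's search distribution in expectation, even if the local gradients cancel exactly.

The contributions are the following.

1. We give a stateless method that reaches relative error $\epsilon$ on every convex nonnegative problem with $O(d\epsilon^{-2}\log(2d/\epsilon)+d\log\chi)$ messages. Almost all of them are sign vectors. Heterogeneity, noise and conditioning enter only through the additive term (Theorem 3).
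2. When all workers can listen to a broadcast, we also reduce the number of time slots, silent ones included, to $\tilde O(d/\epsilon^2)$ (Theorem 4).
3. We show that the numbers of messages, bits and contacts are simultaneously optimal up to logarithmic factors (Theorem 5).

| Cost | Proposed method | Any protocol |
|---|---|---|
| Messages | $O(d\epsilon^{-2}\log(2d/\epsilon)+d\log\chi)$ | $\Omega(d/\epsilon^2)$ |
| Uplink bits | $\tilde O(d^2/\epsilon^2)$ | $\Omega\big(d^2/(\epsilon^2\log(1/\epsilon))\big)$, if $\chi\ge 2+\sqrt d$ |
| Contacts | $\tilde O(\chi d/\epsilon^2)$ | $\Omega(\chi d/\epsilon^2)$ |

Throughout, $\tilde O$ hides factors polylogarithmic in $d$, $1/\epsilon$ and $\chi$.

## 2. Related Works

**Sign-based Methods:** Randomized signs (Chen et al., 2020; Jin et al., 2020) and momentum (Safaryan & Richtárik, 2021) have been used to handle heterogeneous data. Jiang et al. (2026) showed that majority vote can remain biased even when the signs are unbiased, and obtained optimal nonconvex rates by tracking the gradient at the server. They assume smoothness, together with either bounded second moments or periodic full gradients from all workers. These works cover nonconvex objectives, which ours does not.

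**Importance Sampling:** Sampling in proportion to gradient magnitude is an established way to reduce variance, whether over examples (Zhao & Zhang, 2015), coordinates (Wangni et al., 2018) or clients (Chen et al., 2022). With a fixed norm, the convex guarantees still depend polynomially on the average gradient norm, or a smoothness constant, and on the distance to the optimum.

**Communication Complexity:** The subject goes back to Tsitsiklis & Luo (1987). When only the uplink is charged, Vempala et al. (2020) solve $\ell_1$ and $\ell_2$ regression to constant relative accuracy with $\tilde O(M+d^2)$ words for $M$ workers. For general convex Lipschitz losses on $\mathbb R^d$, the bound of Ghadiri et al. (2024) is $\tilde O(Md^2)$ bits, with logarithmic dependence on the accuracy. Our bound replaces $M$ by $\epsilon^{-2}$. Thus, at constant relative accuracy, every convex nonnegative problem is about as cheap as regression.

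**Coresets:** Reweighted subsets of size $\tilde O(d/\epsilon^2)$ approximate the objective of $\ell_1$ regression (see Cohen & Peng, 2015), and of generalized linear models whose losses are symmetric and satisfy growth conditions (Jambulapati et al., 2024). This route cannot give our theorem. The latter paper exhibits convex nonnegative losses that require $2^{\Omega(d)}$ terms, and logistic regression has no small coresets in the worst case (Munteanu et al., 2018). Adaptive sampling avoids a similar obstacle in linear programming (Clarkson, 1995). To our knowledge, no $\tilde O(d/\epsilon^2)$ bound was known for general sums.

**Techniques:** Our server is a soft version of the center-of-gravity method (Levin, 1965; Newman, 1965; Bertsimas & Vempala, 2004). It is analyzed like continuous exponential weights (Hazan et al., 2007; Bubeck & Eldan, 2015). Truncating the linear model of a nonnegative loss is an idea used by Asi & Duchi (2019), and signs in a random frame are used by Vargaftik et al. (2021). The lower bounds use the product structure of transcripts, as in distributed estimation (Braverman et al., 2016; Barnes et al., 2020).

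## 3. Problem Setup

There are $M$ workers and a known convex body $\mathcal W\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. The objective is

$$F(w)=\frac1M\sum_{m=1}^M f_m(w),\qquad F^*=\min_{w\in\mathcal W}F(w),$$

where $f_m$ is the empirical risk of worker $m$. A *sample* $\xi$ consists of a uniformly random worker and a random mini-batch of its data, possibly the whole local dataset. We write $f_\xi$ for the mini-batch loss. Thus $\xi$ takes finitely many values and $F=\mathbb E f_\xi$. The goal is to output $\hat w\in\mathcal W$ such that

$$P\big(F(\hat w)\le(1+\epsilon)F^*\big)\ge 2/3. \tag{1}$$

A protocol is a sequence of *contacts*. In each one, the server selects a worker and sends it a query, and the worker replies or stays silent. A round with several workers counts as several contacts. A non-silent reply is a *message*. The *bit cost* is the length of a prefix-free encoding of the whole sequence of replies, silences included. Silence is therefore charged at its compressed length, as in the Golomb-coded accounting of Jin et al. (2023). The downlink is not charged.

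**Assumption 1** (Convex Nonnegative Losses). Each $f_\xi:\mathcal W\to[0,\infty)$ is convex and continuous. A worker can compute its value and a subgradient at any interior point.

**Assumption 2** (Known Range). We have $F^*>0$, and numbers $f_{\max}$ and $\chi\ge2$ are known such that $f_\xi(w)\le f_{\max}\le\chi F^*$ for all $\xi$ and $w$.

Such numbers exist whenever $F^*>0$. The case $F^*=0$ is covered by Corollary 1.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $e_i$ for the standard basis vectors, and $z_+=\max\{z,0\}$.

## 4. The Convergence of Magnitude-Aware Abstention

The server will maintain a log-concave density over candidate models. We begin with the effect of one message on such a density.

**Theorem 1.** *Let $\mu$ be a log-concave density on a convex body $\mathcal K$, with mean $\bar y$ and covariance $\Sigma$, and let $0<\theta\le1/100$. Suppose that a symmetric positive definite matrix $A$ and a point $x$ satisfy*

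$$\Sigma\preceq A^2\preceq4\Sigma,\qquad\|A^{-1}(x-\bar y)\|\le\theta .$$

*Write $Y=A^{-1}(y-x)$. Then the following hold.*

*(a) If $\|a\|\le\theta$, then $\ln\mathbb E_\mu e^{-\langle a,Y\rangle}\le7\theta^2$.*

*(b) If $\|v\|=1$, then $\ln\mathbb E_\mu e^{-20\langle v,Y\rangle_+}\le-1/7$.*

*(c) For every distribution $\nu$ on $\mathcal K$, $\ \mathbb E_\nu\|Y\|\le4\,\mathrm{KL}(\nu\|\mu)+12d$.*

*(d) The point $x$ is interior to $\mathcal K$. If $f\ge0$ is convex on $\mathcal K$ and $g\in\partial f(x)$, then $\|Ag\|\le84\,\mathbb E_\mu f$. Moreover, for all $y\in\mathcal K$ and $\gamma\ge0$,*

$$\langle g,y-x\rangle+\gamma\langle g,y-x\rangle_+\le(1+\gamma)f(y)-f(x). \tag{2}$$

**Remark 1.** By (a), a linear update of size $\theta$ increases the logarithm of the total mass by $O(\theta^2)$. This is the usual price of gradient noise. By (b), a one-sided update decreases it by a constant. Using one-sided updates a fraction $\Theta(\theta^2)$ of the time therefore pays for all the noise. By (2), doing so costs only a factor $1+\gamma$ in the objective.

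**Definition 1** (The Proposed Compressor). Fix $k\in\{1,\dots,d\}$ and parameters $B,\kappa,q,\rho$. The inputs are a vector $g\in\mathbb R^d$, a loss value $f\ge0$ and a $k\times d$ matrix $U$ with orthonormal rows. With $r=\|g\|$ and $u=g/r$, the output is

$$Q(g,f,U)=\begin{cases}\text{the vote }\ \mathrm{sign}(Uu)\in\{\pm1\}^k,&\text{w.p. }(1-q)Br,\\ \text{the cut }\ \mathrm{round}_\rho(u),&\text{w.p. }qBr,\\ \text{stop},&\text{w.p. }B\kappa f,\\ \text{silence},&\text{otherwise.}\end{cases}$$

Here $\mathrm{round}_\rho(u)$ rounds each coordinate to the nearest multiple of $\rho/\sqrt d$ and then normalizes. The result is a unit vector within distance $\rho$ of $u$, and it is described by $O(d\log(d/\rho))$ bits.

**Remark 2** (Relation to *sparsign*). As in Jin et al. (2023), the magnitude determines the probability of transmission and is never transmitted itself. Here the whole message is kept or dropped, and the compressor is applied to $Ag$ for a matrix $A$ chosen by the server. The server also replaces majority vote by a multiplicative update.

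Let $V$ be uniform on the unit sphere and put $\omega=\sqrt k\,\mathbb E|V_1|$. For a standard Gaussian vector $G$ we have $\mathbb E|G_1|=\mathbb E\|G\|\cdot\mathbb E|V_1|$. Together with $\mathbb EV_1^2=1/d$, this gives

$$\sqrt{2k/(\pi d)}\le\omega\le1.$$

Given an accuracy $\gamma\in(0,1/48]$ and a budget $\Lambda\ge d$, set

$$\theta=\frac{\gamma\omega}{2400},\qquad q=112\theta^2,\qquad\alpha=(1-q)\omega\theta,\qquad\kappa=\frac{\alpha\gamma}{\Lambda},$$

$$\rho=\frac1{40000\Lambda},\qquad n=\Big\lceil\frac{24\Lambda}{\theta^2}\Big\rceil,\qquad B=\frac1{100f_{\max}}. \tag{3}$$

We have not tried to optimize the constants.

> **Algorithm 1.** $\mathrm{Pass}(\mathcal K,\gamma,\Lambda)$
>
> Let $\mu_0$ be uniform on the convex body $\mathcal K\subseteq\mathcal W$. For $t=0,1,\dots,n$:
>
> 1. Let $\bar y_t$ and $\Sigma_t$ be the mean and covariance of $\mu_t$. The server picks a point $c_t$ and a symmetric $A_t\succ0$ with $\Sigma_t\preceq A_t^2\preceq4\Sigma_t$ and $\|A_t^{-1}(c_t-\bar y_t)\|\le\theta/2$. If $t=n$, return $(c_t,A_t)$.
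> 2. Repeat until a message arrives:
>    - Draw independently a sample $\xi$, a uniform $\zeta\in\{\pm e_1,\dots,\pm e_d\}$ and a uniformly random $U$.
>    - Send $x=c_t+\frac\theta2A_t\zeta$, $A_t$ and $U$ to the selected worker.
>    - The worker computes $g\in\partial f_\xi(x)$ and replies $Q(A_tg,f_\xi(x),U)$.
> 3. If the message is *stop*, return $(c_t,A_t)$.
> 4. Otherwise set $\mu_{t+1}\propto\mu_te^{-\ell_t}$, where
>    - $\ell_t(y)=\frac{\theta}{\sqrt k}\langle U^\top s,A_t^{-1}(y-x)\rangle$ for a vote $s$;
>    - $\ell_t(y)=20\langle v,A_t^{-1}(y-x)\rangle_+$ for a cut $v$.

Each $\ell_t$ is convex, so each $\mu_t$ is log-concave. Theorem 1 applies at $c_t$ and at every query point. By part (d), these points are interior, and $B(\|A_tg\|+\kappa f_\xi(x))\le0.85$. The compressor is therefore well defined without clipping and without a bound on the gradients.

Denote the average loss over the $2d$ possible query points by

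$$\tilde F(c,A)=\mathbb E_\zeta F\big(c+\tfrac\theta2A\zeta\big).$$

By convexity, $F(c)\le\tilde F(c,A)$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 receives at most $n$ messages. In expectation, it makes at most $100\chi n$ contacts and uses $O\big(n(k+\log\chi)+d\Lambda\log(2\Lambda)\big)$ bits.*

*Suppose in addition that a convex body $\mathcal K^*\subseteq\mathcal K$, with centroid $y^*$, satisfies*

$$\ln\frac{\mathrm{vol}\,\mathcal K}{\mathrm{vol}\,\mathcal K^*}\le\Lambda,\qquad F\le(1+\gamma)F^*\ \text{ on }\mathcal K^*.$$

*Then, with probability at least $5/6$, the output $(c,A)$ satisfies*

$$\tilde F(c,A)\le(1+48\gamma)F^*\qquad\text{and}\qquad\|A^{-1}(y^*-c)\|\le108\Lambda. \tag{4}$$

**Remark 3.** The server never receives a loss value. The stop messages arrive at a rate proportional to the current loss, which ends the run at the right scale without an accurate estimate of $F^*$.

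## 5. Abstention with Two Passes

A single pass would multiply $\epsilon^{-2}$ by $\log\chi$. To avoid this, we first run a pass at constant accuracy. By (4), it returns an ellipsoid that contains a near-optimal point and has a polynomially smaller copy on which the loss is $O(dF^*)$. The second pass works inside this ellipsoid.

> **Algorithm 2.** Input: $\epsilon\in(0,1]$.
>
> 1. Put $\Lambda_1=d\ln(96\chi/\epsilon)$ and run $(c,A)=\mathrm{Pass}(\mathcal W,1/48,\Lambda_1)$. Let $\theta_1$ be the value of $\theta$ in this pass.
> 2. Put $\mathcal K_2=\mathcal W\cap(c+108\Lambda_1A\mathbb B)$ and $\Lambda_2=d\ln\big(10^5d^{3/2}\Lambda_1/(\theta_1\epsilon)\big)$.
> 3. Run $(\hat w,A')=\mathrm{Pass}(\mathcal K_2,\epsilon/48,\Lambda_2)$ and output $\hat w$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 satisfies (1) for every $k\in\{1,\dots,d\}$. Put*

$$N=\frac{d^2}{k}\Big(\frac1{\epsilon^2}\log\frac{2d}\epsilon+\log\chi\Big).$$

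*The algorithm receives $O(N)$ messages. In expectation, it makes $O(\chi N)$ contacts and uses*

$$O\Big(N(k+\log\chi)+d^2\log^2\frac{d\chi}\epsilon\Big)=\tilde O(d^2/\epsilon^2)$$

*bits. The constants in $O(\cdot)$ are absolute.*

**Remark 4.** With $k=d$, a vote has the size of a signSGD message, and we obtain the bounds in the Introduction. With $k=1$, a vote is a single sign. The total number of bits is the same for every $k$, up to logarithmic factors.

An additive guarantee follows in terms of

$$\Gamma=F^*-\mathbb E_\xi\min_{\mathcal W}f_\xi .$$

For full local batches, this is the heterogeneity measure of Li et al. (2020).

**Corollary 1.** *Suppose Assumption 1 holds, bounds $f_\xi\le f_{\max}$ and $\Gamma\le\bar\Gamma$ are known, and the workers can compute $\min f_\xi$. For $0<\delta\le f_{\max}$, a point with $F(\hat w)\le F^*+\delta$ can be found with probability at least $2/3$ from*

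$$O\Big(d\,(1+\bar\Gamma/\delta)^2\log\big(2d(1+\bar\Gamma/\delta)\big)+d\log(2f_{\max}/\delta)\Big)$$

*messages.*

Algorithm 2 may wait through many silent contacts. If all workers listen to the server, these contacts can be made in parallel. A *slot* is one broadcast query followed by the replies of all workers.

**Theorem 4.** *Suppose Assumption 1 holds, and all workers listen and use their full local losses. Suppose $F^*>0$ and numbers $F_{\max}$ and $\chi\ge2$ are known with $\max_{\mathcal W}F\le F_{\max}\le\chi F^*$. No bound on the individual losses is needed. Then (1) can be achieved with $O(N)$ messages and $O(N\log(d\chi/\epsilon))$ slots in expectation. The workers keep no state between steps of the algorithm.*

**Remark 5.** These results concern the uplink. A query contains $O(d^2)$ numbers, and the updates are sequential. The server needs the moments of an explicit log-concave density. The tolerances in Algorithm 1 allow these to be estimated by sampling (Lovász & Vempala, 2007), but we do not analyze the server's running time.

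## 6. Lower Bounds

We now allow arbitrary protocols. The workers may have identities, memory, unlimited computation and shared randomness. They may see all earlier replies, and their messages may have any length. Costs are expected costs on the worst instance.

**Theorem 5.** *Let $d\ge1$, $0<\epsilon\le1/200$, $\chi\ge3$ and $\mathcal W=[-1,1]^d$. Consider protocols that satisfy (1) on all $M$-worker instances obeying Assumptions 1 and 2.*

*(i) There is $M_0=O(\chi d/\epsilon^2)$ such that, whenever $M$ is a multiple of $M_0$, every such protocol needs $\Omega(d/\epsilon^2)$ messages and $\Omega(\chi d/\epsilon^2)$ contacts.*

*(ii) If $\chi\ge2+\sqrt d$, there is $M_0=O(d/\epsilon^2)$ such that, whenever $M$ is a multiple of $M_0$, every such protocol needs $\Omega\big(d^2/(\epsilon^2\log(1/\epsilon))\big)$ bits.*

**Remark 6** (Abstention versus worker sampling). If every selected worker transmits, then messages and contacts coincide. Any such scheme needs $\Omega(\chi d/\epsilon^2)$ messages, whatever compressor, local updates, error feedback or adaptive selection rule it uses. Stateless workers that select themselves need only $\tilde O(d/\epsilon^2)$. The dependence on $\chi$ drops from linear to at most logarithmic.

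## 7. Conclusion

For convex nonnegative losses, magnitude-aware abstention removes the need for any assumption on the local gradients. Stateless workers that mostly send signs attain the optimal numbers of messages, bits and contacts, up to logarithmic factors. The method is intended to establish these limits and has not been evaluated experimentally. It remains open whether the same uplink cost can be reached with $\tilde O(d)$ sequential updates, or with queries of size $\tilde O(d)$.

## A. Proofs

### A.1. Proof of Theorem 1

One-dimensional marginals of a log-concave density are log-concave. We use three facts about a log-concave real random variable $Z$ with mean $0$ and variance $1$ (Lovász & Vempala, 2007, Lemmas 5.4, 5.5 and 5.7):

- $P(Z\ge0)\ge1/e$;
- the density of $Z$ is at most $1$;
- $P(|Z|>t)\le e^{1-t}$ for $t>1$.

By the last fact, $|Z|$ is stochastically dominated by $1+\mathcal E$, where $\mathcal E$ is standard exponential. The function $\phi(t)=e^{t/2}-1-t/2$ is increasing on $[0,\infty)$. For $|s|\le1/2$, comparing power series gives $e^{sz}-1-sz\le4s^2\phi(|z|)$. Since $\mathbb E\phi(1+\mathcal E)=2\sqrt e-2<3/2$,

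$$\mathbb Ee^{sZ}\le1+6s^2\qquad(|s|\le1/2). \tag{5}$$

Under $\mu$, the mean of $Y$ has norm at most $\theta$, and its covariance lies between $I/4$ and $I$. Hence, for any unit vector $v$, we can write

$$\langle v,Y\rangle=b+\sigma Z,\qquad|b|\le\theta,\quad\tfrac12\le\sigma\le1,$$

with $Z$ as above.

**(a)** For $a\ne0$, take $v=a/\|a\|$. By (5), the logarithm is at most $\theta^2+\ln(1+6\theta^2)\le7\theta^2$.

**(b)** If $Z\ge0.12$, then $b+\sigma Z\ge0.05$. Therefore

$$P_\mu\big(\langle v,Y\rangle\ge1/20\big)\ge1/e-0.12\ge0.24. \tag{6}$$

It follows that $\mathbb E_\mu e^{-20\langle v,Y\rangle_+}\le1-0.24(1-1/e)\le e^{-1/7}$.

**(c)** Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Then $\|Y\|\le2\max_{v\in\mathcal N}\langle v,Y\rangle$. By (5),

$$\mathbb E_\mu e^{\|Y\|/4}\le\sum_{v\in\mathcal N}\mathbb E_\mu e^{\langle v,Y\rangle/2}\le5^d\cdot\tfrac52e^{\theta/2}\le e^{3d}.$$

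Now apply the inequality $\mathbb E_\nu h\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^h$ with $h=\|Y\|/4$.

**(d)** If $x$ were not interior, some unit vector $v$ would satisfy $\langle v,Y\rangle\le0$ on all of $\mathcal K$, contradicting (6). Convexity and nonnegativity give

$$\langle g,y-x\rangle\le f(y)-f(x),\qquad\langle g,y-x\rangle_+\le f(y).$$

These two inequalities imply (2). Since $\langle g,y-x\rangle=\langle Ag,Y\rangle$, the second one and (6) give $\mathbb E_\mu f\ge0.012\,\|Ag\|$. ∎

### A.2. Proof of Theorem 2

We track the relative entropy from the uniform distribution on $\mathcal K^*$ to $\mu_t$, and combine it with the message count in one supermartingale. From (3), $\alpha\gamma=2400(1-q)\theta^2$ and $q\le1/15$. Hence

$$20q\le\alpha\gamma,\qquad\kappa\le1,\qquad1/\kappa\le n. \tag{7}$$

**The law of a message.** Condition on the history up to the choice of $(c_t,A_t)$, for some $t<n$, and write $\mathbb E_t$ for the conditional expectation. Index the pairs $(\xi,\zeta)$ by $j$, with probabilities $p_j$. Let $f_j$, $x_j$ and $g_j$ be the corresponding loss, query point and subgradient. Put

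$$r_j=\|A_tg_j\|,\qquad\tilde F_t=\sum_jp_jf_j(x_j)=\tilde F(c_t,A_t),\qquad H_t=\sum_jp_jr_j+\kappa\tilde F_t .$$

Each contact produces a message with probability $BH_t>0$. The first message has the following law.

- It is *stop* with probability $\pi_t=\kappa\tilde F_t/H_t$.
- It is a vote or a cut from index $j$ with probability $p_jr_j/H_t$. In that case it is a cut with probability $q$.

The matrix $U$ remains uniformly distributed, because none of these probabilities depends on it.

**Costs.** There is at most one message in each of the steps $0,\dots,n-1$. Let $G_t$ be the number of contacts in step $t$, with $G_t=0$ after termination. In an executed step,

$$\mathbb E_tG_t=\frac1{BH_t}=\frac{\pi_t}{B\kappa\tilde F_t}\le100\chi n\,\pi_t .$$

The expected sum of $\pi_t$ over executed steps is the probability that a stop message ever arrives. Hence $\mathbb E\sum_tG_t\le100\chi n$.

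Encode each step by an Elias code for $G_t$, the type of the message, and its content. This encoding is prefix-free. By concavity,

$$\mathbb E\sum_{t<n}\log(1+G_t)\le n\log(1+100\chi).$$

The votes take at most $nk$ bits. The expected number of cuts is at most $qn=O(\Lambda)$, and each takes $O(d\log(2\Lambda))$ bits. This proves the cost bounds.

**The effect of one message.** Let $\nu$ be uniform on $\mathcal K^*$ and put $D_t=\mathrm{KL}(\nu\|\mu_t)$. Then $D_0\le\Lambda$, and each update gives

$$D_{t+1}-D_t=\mathbb E_\nu\ell_t+\ln\mathbb E_{\mu_t}e^{-\ell_t}. \tag{8}$$

Assume that $D_t\le24\Lambda$. Condition on a vote or cut from index $j$, and write

$$u=\frac{A_tg_j}{r_j},\qquad Y=A_t^{-1}(y-x_j),\qquad z_j(y)=\langle u,Y\rangle=\frac{\langle g_j,y-x_j\rangle}{r_j}.$$

For a vote, $\ell_t=\langle a,Y\rangle$ with $a=\theta U^\top\mathrm{sign}(Uu)/\sqrt k$, so $\|a\|=\theta$. Each row of $U$ is distributed as $V$, and rotational symmetry gives $\mathbb E[\mathrm{sign}(\langle V,u\rangle)V]=(\mathbb E|V_1|)\,u$. Thus $\mathbb Ea=\theta\omega u$. By Theorem 1(a), the expectation of (8) is at most

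$$\theta\omega\,\mathbb E_\nu z_j+7\theta^2 .$$

For a cut, $\ell_t\le20(z_j)_++20\rho\|Y\|$. By Theorem 1(c),

$$\mathbb E_\nu\|Y\|\le96\Lambda+12d\le108\Lambda,$$

and $20\rho\cdot108\Lambda\le1/14$. By Theorem 1(b), the quantity (8) is at most

$$20\,\mathbb E_\nu(z_j)_+-\tfrac1{14}.$$

We average the two cases with weights $1-q$ and $q$. Using $q/14=8\theta^2$ and (7), we obtain

$$\mathbb E_t\big[D_{t+1}-D_t+\theta^2\ \big|\ j,\ \text{no stop}\big]\le\alpha\,\mathbb E_\nu\big[z_j+\gamma(z_j)_+\big]. \tag{9}$$

**Averaging over the workers.** Multiply (9) by $p_jr_j/H_t$ and sum over the indices with $r_j>0$. The magnitudes $r_j$ cancel. Indices with $r_j=0$ have $g_j=0$, so they may be included in the resulting sum. By (2),

$$\begin{aligned}\mathbb E_t\big[(D_{t+1}-D_t+\theta^2)\mathbf 1_{\text{no stop}}\big]&\le\frac\alpha{H_t}\sum_jp_j\,\mathbb E_\nu\big[\langle g_j,y-x_j\rangle+\gamma\langle g_j,y-x_j\rangle_+\big]\\&\le\frac\alpha{H_t}\big((1+\gamma)\mathbb E_\nu F-\tilde F_t\big).\end{aligned}$$

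Let $\eta_t=1-F^*/\tilde F_t\ge0$. We have

$$(1+\gamma)\mathbb E_\nu F\le(1+\gamma)^2F^*\le F^*+3\gamma\tilde F_t,\qquad\frac{\alpha\tilde F_t}{H_t}=\frac{\pi_t\Lambda}\gamma .$$

Therefore

$$\mathbb E_t\big[(D_{t+1}-D_t+\theta^2)\mathbf 1_{\text{no stop}}\big]\le\pi_t\Big(3\Lambda-\frac\Lambda\gamma\eta_t\Big). \tag{10}$$

**The supermartingale.** If no stop message has arrived before step $t$, set

$$\Phi_t=D_t+\theta^2t+3\Lambda .$$

If a stop message arrives in step $t$, set

$$\Phi_{t'}=D_t+\theta^2t+\frac\Lambda\gamma\eta_t\qquad\text{for all }t'>t.$$

Then $\Phi\ge0$ and $\Phi_0\le4\Lambda$. By (10), $\mathbb E_t\Phi_{t+1}\le\Phi_t$ whenever $\Phi_t<24\Lambda$. So the process, frozen when it first reaches $24\Lambda$, is a nonnegative supermartingale. By Markov's inequality, it reaches $24\Lambda$ by time $n$ with probability at most $1/6$.

Suppose it does not. Since $\theta^2n\ge24\Lambda$, a stop message arrives in some step $t<n$. At that step, $\eta_t<24\gamma\le1/2$ and $D_t<24\Lambda$. The first bound gives

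$$\tilde F_t\le\frac{F^*}{1-24\gamma}\le(1+48\gamma)F^*.$$

The second bound, Jensen's inequality and Theorem 1(c) at $x=c_t$ give

$$\|A_t^{-1}(y^*-c_t)\|\le\mathbb E_\nu\|A_t^{-1}(y-c_t)\|\le108\Lambda .$$

This proves (4). ∎

### A.3. Proof of Theorem 3

**First pass.** Let $w^*$ minimize $F$, and put

$$s_1=\frac\epsilon{96\chi},\qquad\mathcal K_1^*=(1-s_1)w^*+s_1\mathcal W .$$

Then $\ln(\mathrm{vol}\,\mathcal W/\mathrm{vol}\,\mathcal K_1^*)=\Lambda_1$. Since $F\le\chi F^*$ on $\mathcal W$, convexity gives $F\le(1+\epsilon/96)F^*$ on $\mathcal K_1^*$. In particular, this holds at the centroid $y^*$ of $\mathcal K_1^*$. By Theorem 2, with probability at least $5/6$,

$$\tilde F(c,A)\le2F^*\qquad\text{and}\qquad y^*\in\mathcal K_2 .$$

**Second pass.** Condition on a first pass with these properties. Let $\mathcal P\subseteq\mathcal K_2$ be the convex hull of the $2d$ points $c\pm\frac{\theta_1}2Ae_i$. The losses at these points are nonnegative and have average at most $2F^*$. So each is at most $4dF^*$, and $F\le4dF^*$ on $\mathcal P$. Moreover, $\mathcal P$ contains $c+\frac{\theta_1}{2\sqrt d}A\mathbb B$. Put

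$$s_2=\frac\epsilon{384d},\qquad\mathcal K_2^*=(1-s_2)y^*+s_2\mathcal P\subseteq\mathcal K_2 .$$

On $\mathcal K_2^*$ we have $F\le(1+\epsilon/96)F^*+4ds_2F^*=(1+\epsilon/48)F^*$. Also,

$$\frac{\mathrm{vol}\,\mathcal K_2}{\mathrm{vol}\,\mathcal K_2^*}\le\Big(\frac{216\sqrt d\,\Lambda_1}{s_2\theta_1}\Big)^d\le e^{\Lambda_2}.$$

By Theorem 2, $F(\hat w)\le(1+\epsilon)F^*$ with conditional probability at least $5/6$. Since $(5/6)^2>2/3$, (1) holds.

**Costs.** The cost bounds of Theorem 2 hold whether or not the first pass succeeds. Since $\omega^2\ge2k/(\pi d)$, the two message limits are

$$n_1=O\Big(\frac{d\Lambda_1}k\Big),\qquad n_2=O\Big(\frac{d\Lambda_2}{k\epsilon^2}\Big).$$

Write $L=\Lambda_1/d$. Since $1/\theta_1=O(\sqrt d)$, we have $\Lambda_2/d=O(\log(2d/\epsilon)+\ln L)$. Furthermore,

$$\epsilon^{-2}\ln L=\epsilon^{-2}\ln(\epsilon^2L)+\epsilon^{-2}\ln\epsilon^{-2}\le L+\epsilon^{-2}\ln\epsilon^{-2}.$$

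Hence $n_1+n_2=O(N)$. Both $\Lambda_1$ and $\Lambda_2$ are $O(d\log(d\chi/\epsilon))$, so the bounds on contacts and bits follow from Theorem 2. ∎

### A.4. Proof of Corollary 1

Replace $f_\xi$ by $f_\xi-\min f_\xi+\delta$. This shifts $F$ by a constant. The new optimal value is $\Gamma+\delta$, and the new losses are at most $2f_{\max}$. Apply Theorem 3 with $k=d$, $\chi=2f_{\max}/\delta$ and $\epsilon=\delta/(\bar\Gamma+\delta)$. On success, the excess loss is at most $\epsilon(\Gamma+\delta)\le\delta$. ∎

### A.5. Proof of Theorem 4

The proof of (1) uses Step 2 of Algorithm 1 only through the law of the first message. It uses $\chi$ only through $\max F\le\chi F^*$. It therefore suffices to generate the same law with $O(1)$ messages and $O(\log(d\chi/\epsilon))$ slots in expectation. We use random back-off timers (cf. Zhao & Tong, 2005) and resolve collisions by splitting (Capetanakis, 1979).

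In the notation of Section A.2, worker $m$ evaluates all $2d$ query points and computes

$$h_m=\frac1{2dM}\sum_\zeta\big(r_{m,\zeta}+\kappa f_m(x_\zeta)\big).$$

Then $\sum_mh_m=H_t$, and Theorem 1(d) gives $\kappa F^*\le H_t\le85F_{\max}$.

Each worker draws an independent exponential timer of rate $h_m$. The smallest timer $T$ has mean $1/H_t$ and belongs to worker $m$ with probability $h_m/H_t$. Its owner picks $\zeta$ with probability proportional to the corresponding summand of $h_m$. It then sends $\zeta$ and the output of $Q$ conditioned on not being silent. This is the required law.

To find the owner, put $t_0=1/(100F_{\max})$. The server polls the intervals

$$(0,t_0],\quad(t_0,2t_0],\quad(2t_0,4t_0],\quad\dots$$

one per slot. Workers whose timers lie in the polled interval send one bit. The first nonempty interval $I_0$ is reached within $2+\log_2(1+T/t_0)$ slots. By Jensen's inequality and (7), the expectation of this number is at most

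$$2+\log_2(1+100\chi n)=O(\log(d\chi/\epsilon)).$$

While the current interval contains more than one timer, the server polls its left half. It continues with the left half if that half is nonempty, and with the right half otherwise.

Let $I_0\supset I_1\supset\cdots$ be the successive halves containing $T$, and let $R_i$ be the number of other timers in $I_i$. We have $|I_0|\le T+t_0$. Given $T$ and its owner, the other timers minus $T$ are independent exponentials with their original rates. Therefore

$$\sum_{i\ge0}\mathbb ER_i\le\sum_{i\ge0}2^{-i}H_t\,\mathbb E(T+t_0)\le4 .$$

The interval $I_i$ is split only if $R_i\ge1$, so the expected number of splitting slots is at most $4$. In expectation, the owner thus sends at most $5$ one-bit messages, and the other workers together send at most $4$. ∎

### A.6. Proof of Theorem 5

It suffices to treat $M=M_0$. Indeed, each worker can simulate the same number of copies of itself, which leaves $F$ unchanged.

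In both parts, worker $m$ has a single loss, determined by a random vector $X_m\in\mathbb R^d$. The vectors $X_m$ are independent, have mean zero and have finite support. Put $S=\sum_mX_m$. We first bound how well a cheap protocol can correlate its output with $S$.

**Lemma 1.** *Suppose a protocol outputs $\hat w\in[-1,1]^d$. Let $\bar C$, $\bar N$ and $\bar K$ be its expected numbers of contacts, messages and bits on these random inputs. Put $\mathcal I=(\mathbb E\langle S,\hat w\rangle)^2/d$. Then:*

*(a) $\mathcal I\le\bar C\max_m\mathbb E\|X_m\|^2$;*

*(b) $\mathcal I\le2\bar N$, if $\|X_m\|\le1$ for all $m$;*

*(c) $\mathcal I\le2\bar K$, if every $X_m$ is uniform on $\{\pm1\}^d$.*

*Proof.* By Jensen's inequality, we may fix all the randomness of the protocol. Let $\Pi$ be the sequence of replies. The choice of the next worker depends only on earlier replies, and its reply depends only on these and on its own input. Hence the inputs that produce a given value of $\Pi$ form a product set $\prod_m\mathcal A_m(\Pi)$. In particular, the $X_m$ are independent given $\Pi$.

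Let $Z_m=\mathbb E[X_m\mid\Pi]$. For $m\ne m'$, conditional independence gives

$$\mathbb E\langle Z_m,Z_{m'}\rangle=\mathbb E\langle X_m,X_{m'}\rangle=0.$$

The output $\hat w$ is a function of $\Pi$ with $\|\hat w\|^2\le d$. By Cauchy–Schwarz,

$$\mathcal I\le\mathbb E\Big\|\sum_mZ_m\Big\|^2=\sum_m\mathbb E\|Z_m\|^2. \tag{11}$$

Let $O_m$ denote the inputs of the other workers. The product structure also gives $Z_m=\mathbb E[X_m\mid\Pi,O_m]$.

(a) Whether worker $m$ is ever contacted is determined by $O_m$. If it is not contacted, then $Z_m=0$. Thus $\mathbb E\|Z_m\|^2\le\mathbb E\|X_m\|^2\,P(m\text{ is contacted})$. Summing over $m$ proves the claim.

(b) Fix $O_m$. Let $\mathcal A$ be the set of values of $X_m$ for which worker $m$ never sends a message, and let $p=P(X_m\notin\mathcal A)$. The values outside $\mathcal A$ contribute at most $p$ to $\mathbb E[\|Z_m\|^2\mid O_m]$. If $\mathcal A$ is nonempty, all its values give one transcript, which no other value gives. Their contribution is

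$$(1-p)\big\|\mathbb E[X_m\mid\mathcal A]\big\|^2\le\big\|\mathbb E[X_m\mathbf 1_{\mathcal A}]\big\|=\big\|\mathbb E[X_m\mathbf 1_{\mathcal A^c}]\big\|\le p .$$

Hence $\mathbb E\|Z_m\|^2\le2P(m\text{ sends a message})$, and we sum over $m$.

(c) Let $\mathcal A\subseteq\{\pm1\}^d$ be nonempty and put $z=\mathbb E[X_m\mid\mathcal A]$. Then

$$e^{\|z\|^2}\le\mathbb E\big[e^{\langle z,X_m\rangle}\mid\mathcal A\big]\le\frac{e^{\|z\|^2/2}}{P(\mathcal A)},$$

so $\|z\|^2\le2\ln(1/P(\mathcal A))$. Apply this to each $\mathcal A_m(\Pi)$. The product of their probabilities is the probability of the transcript. So the right side of (11) is at most twice the entropy of $\Pi$ in nats. This entropy is at most $\bar K$, because the encoding is prefix-free. ∎

We need two further observations. First, suppose that success implies $\langle-S,\hat w\rangle\ge\|S\|_1-\Delta$, where $\Delta\ge0$ depends only on the inputs. We always have $\langle-S,\hat w\rangle\ge-\|S\|_1$, and success has probability at least $2/3$ on each input. Therefore

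$$\mathbb E\langle-S,\hat w\rangle\ge\tfrac13\mathbb E\|S\|_1-\mathbb E\Delta. \tag{12}$$

Second, let $W$ be a sum of independent symmetric $\{-1,0,1\}$-valued variables with $\mathbb EW^2=\lambda\ge1$. Then $\mathbb EW^4\le\lambda+3\lambda^2\le4\lambda^2$. By Hölder's inequality,

$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{\sqrt\lambda}2. \tag{13}$$

**Part (i).** Put

$$\beta=\frac3\chi,\qquad J=\Big\lfloor\frac1{576\epsilon^2\beta}\Big\rfloor,\qquad\lambda=J\beta,\qquad M=dJ.$$

Then $1\le1/(1152\epsilon^2)\le\lambda\le1/(576\epsilon^2)$.

Assign $J$ workers to each coordinate. A worker assigned to coordinate $i$ has $X_m=e_i$ or $X_m=-e_i$, each with probability $\beta/2$, and $X_m=0$ otherwise. Its loss is

$$f_m(w)=\beta+\|X_m\|+\langle X_m,w\rangle\in[\beta,3].$$

The assumptions hold with $f_{\max}=3$.

We have $MF(w)=MF(0)+\langle S,w\rangle$, so $MF^*=MF(0)-\|S\|_1$. Thus (12) applies with $\Delta=\epsilon MF(0)$, whose expectation is $2\epsilon d\lambda$. By (13),

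$$\mathbb E\langle-S,\hat w\rangle\ge\frac{d\sqrt\lambda}6-2\epsilon d\lambda\ge\frac{d\sqrt\lambda}{12}.$$

Hence $\mathcal I\ge d\lambda/144$. Since $\mathbb E\|X_m\|^2=\beta$, Lemma 1 gives

$$\bar C\ge\frac{d\lambda}{144\beta}=\Omega\Big(\frac{\chi d}{\epsilon^2}\Big),\qquad\bar N\ge\frac{d\lambda}{288}=\Omega\Big(\frac d{\epsilon^2}\Big).$$

**Part (ii).** Put

$$b=1+\sqrt{2\ln(1/\epsilon)},\qquad a=b\sqrt d,\qquad M=\Big\lfloor\frac d{(36\epsilon b)^2}\Big\rfloor .$$

For $\epsilon\le1/200$ we have $36\epsilon b\le1$, so $M\ge d$. Let $X_m$ be uniform on $\{\pm1\}^d$, and take the shifted hinge loss

$$f_m(w)=a+\big(a+\langle X_m,w\rangle\big)_+\in[a,2a+d].$$

The assumptions hold with $f_{\max}=2a+d$, because $f_{\max}/a\le2+\sqrt d\le\chi$.

For every $w$, we have $F(w)\ge2a+\langle S,w\rangle/M$. For comparison, take the majority-vote point $w^\circ=-\mathrm{sign}(S)$, and let $W_m=\langle X_m,\mathrm{sign}(S)\rangle$. Then

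$$F(w^\circ)=2a-\frac{\|S\|_1}M+\frac1M\sum_m(W_m-a)_+ .$$

Success implies $F(\hat w)\le F(w^\circ)+\epsilon F(0)$, and $F(0)=2a$. So (12) applies with

$$\Delta=\sum_m(W_m-a)_++2\epsilon aM .$$

Each $W_m$ is a sum of $d$ independent terms in $[-1,1]$. By symmetry among the workers,

$$\mathbb EW_m=\frac{\mathbb E\|S\|_1}M\le\frac d{\sqrt M}\le\sqrt d .$$

Hoeffding's inequality then gives

$$\mathbb E(W_m-a)_+\le\sqrt d\int_{b-1}^\infty e^{-t^2/2}\,dt\le\sqrt d\,e^{-(b-1)^2/2}=\epsilon\sqrt d\le\epsilon a .$$

Thus $\mathbb E\Delta\le3\epsilon b\sqrt d\,M\le d\sqrt M/12$. By (12) and (13),

$$\mathbb E\langle-S,\hat w\rangle\ge\frac{d\sqrt M}6-\frac{d\sqrt M}{12}=\frac{d\sqrt M}{12}.$$

Hence $\mathcal I\ge dM/144$, and Lemma 1(c) yields

$$\bar K\ge\frac{dM}{288}=\Omega\Big(\frac{d^2}{\epsilon^2\log(1/\epsilon)}\Big).$$

In both parts, the worst-case cost is at least the average cost over the random instance. ∎
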